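# One Weight Is Not Enough: The Optimal Tradeoff Between Utility, Training Data Privacy, and Reference Data Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is often trained on datasets whose privacy requirements differ. For this setting, Kaplan et al. proposed weighted empirical risk minimization (WERM). They bounded the excess risk of its exact minimizer and the privacy loss of a noisy version, which leaves open what a single learner can guarantee. We determine the optimal tradeoff for classifiers accessed through a private prediction, for any number of privacy levels. Let record $i$ have differential privacy budget $\epsilon_i$, and let $M(s)=\sum_i\min\{\epsilon_i,s\}$. Over classes of VC dimension $d$, the minimax excess risk at confidence $1-\delta$ is, up to universal constants,

$$\int_0^1\min\Big\{1,\frac{d}{s\,M(s/r)}\Big\}\,ds,\qquad r=\Big\lceil\frac{\log(1/\delta)}{d}\Big\rceil .$$

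The upper bound is attained by a sequence of weighted minimizations whose weights change with the scale at which hypotheses are compared. In particular, one learner has both the privacy ratio prescribed by WERM's weights and WERM's generalization bound without its logarithmic factor. Changing the weights matters even for two datasets: the exponential mechanism on the WERM objective can lose an unbounded factor, whichever weight it uses.

## 1 Introduction

The records in a dataset rarely all need the same protection. Some are public, some come from users who accepted weak guarantees, and some are highly sensitive. Many defenses against membership inference use one such group, the reference data, to protect another, the training data. Kaplan et al. [12] argued that these defenses must be judged on three quantities together: model utility, training data privacy, and reference data privacy.

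Their baseline, WERM, gives total weight $1-w$ to $N_T$ training records and total weight $w$ to $N_R$ reference records. Write $N=N_T+N_R$. For a class of VC dimension $d$, their generalization theorem [12, Theorem 3.2] bounds the excess risk, with probability $1-\delta$, by

$$2\sqrt{\frac{d}{N_{\rm eff}}}\sqrt{\max\Big\{\frac4d,1\Big\}+\log\frac Nd}+\sqrt{\frac{2\log(2/\delta)}{N_{\rm eff}}},\qquad \frac1{N_{\rm eff}}=\frac{(1-w)^2}{N_T}+\frac{w^2}{N_R}. \tag{1}$$

Their privacy theorem [12, Theorem 3.1] gives privacy losses of order $\epsilon_0(1-w)/N_T$ and $\epsilon_0w/N_R$ when the objective is optimized by DP-SGD, where $\epsilon_0$ sets the noise level.

The tradeoff curve drawn from these theorems has two gaps. First, they concern different models. The exact minimizer has no privacy guarantee, and (1) does not cover the noisy model. Second, there is no lower bound, so the curve does not tell us whether a fixed weight is the right way to use unequal budgets.

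**Contributions.** We close both gaps for private prediction.

- We introduce staged WERM (SWERM). It respects an arbitrary budget for every record (Theorem 3.1), and its excess risk is bounded by the integral above (Theorem 3.2).
- We prove a matching lower bound for all budgets, all VC dimensions, and all $\delta\le1/8$ (Theorem 3.4).
- For budgets proportional to WERM's weights, SWERM improves the order of (1) while being private (Corollary 3.3).
- With two datasets, the exponential mechanism with any single weight can be worse than SWERM by an unbounded factor (Proposition 4.1).

Section 2 gives the setting and earlier work. Section 3 presents the method and its guarantees, Section 4 discusses their consequences, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background

### 2.1 Machine Learning Notation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$. To avoid questions of measurability, we take $\mathcal H$ countable and fix an enumeration. The dataset $D=(z_1,\dots,z_N)$ consists of independent records $z_i=(x_i,y_i)$ from an unknown distribution $\mathbb D$.

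The loss $\ell(h,z)=\ell(h(x),y)$ is any function with values in $[0,1]$. The risk is $L(h)=\mathbb E\,\ell(h,z)$. Logarithms are natural. The letters $C,c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 2.2 Threat Model

The adversary submits a point $x$ and receives a randomized label $\mathcal A(D,x)\in\{0,1\}$. Fix publicly known budgets $\epsilon=(\epsilon_1,\dots,\epsilon_N)\in[0,\infty]^N$, where $\epsilon_i=\infty$ marks a public record. We call $\mathcal A$ an **$\epsilon$-private predictor** if

$$\Pr[\mathcal A(D,x)=a]\le e^{\epsilon_i}\Pr[\mathcal A(D',x)=a] \tag{2}$$

for all $x$ and $a$ whenever $D,D'$ differ only in a non-public record $i$. This is private prediction [7] with heterogeneous budgets [1, 11]. It limits a membership attack on record $i$ that uses one predicted label to accuracy $e^{\epsilon_i}/(1+e^{\epsilon_i})$. Budgets add over repeated queries.

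Following [6, 13], we measure utility by

$$\operatorname{exc}(D)=\mathbb E_{(x,y)\sim\mathbb D,\ \mathcal A}\,\ell(\mathcal A(D,x),y)-\inf_{h\in\mathcal H}L(h).$$

Some restriction on the adversary's access is necessary for a bound that, like (1), depends on the class only through $d$. Thresholds have $d=1$, but they cannot be learned when the whole model must be differentially private [2]. Section 4.2 treats model release when only labels are sensitive.

### 2.3 Existing Guarantees

**Equal budgets.** Dwork and Feldman [7] introduced private prediction, and Dagan and Feldman [6] improved its agnostic sample complexity. Li, Wang, and Ye [13] showed that $\widetilde O(d/\alpha^2+d/(\alpha\epsilon))$ records suffice for excess risk $\alpha$, which is tight up to logarithms. These results assume a common budget. Our subject is the dependence on the whole vector of budgets.

**Unequal budgets.** Jorgensen et al. [11] sample records at rates that depend on their budgets. For mean estimation, Fallah et al. [8] and Chaudhuri et al. [4] weight records by their budgets clipped at one threshold, so $M(s)$ already appears there at a single value of $s$. Cyffers and Ziani [5] compare such estimators with those using one privacy level, and leave learning problems open.

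**Techniques we build on.** Each stage of SWERM is an exponential mechanism [15] over the labelings of a subsample. This idea, and the observation that a new point splits each labeling into at most two, are due to Beimel, Nissim, and Stemmer [3]. They were used for prediction in [6, 13]. Scoring a labeling by a minimum over hypotheses, and combining empirical loss with empirical disagreement, follow [13].

The analysis uses chaining [17], offset symmetrization [14], and Hoeffding's averaging argument for U-statistics [10]. The lower bound compares distributions one coordinate at a time, as in Assouad's method [9]. Without privacy, removing the logarithm from (1) is a routine use of chaining, and we do not claim it as new.

## 3 Staged Weighted Empirical Risk Minimization

For $\delta\in(0,1)$, define

$$M(s)=\sum_{i=1}^N\min\{\epsilon_i,s\},\qquad r=\Big\lceil\frac{\log(1/\delta)}d\Big\rceil,\qquad R_r(\epsilon)=\int_0^1\min\Big\{1,\frac d{sM(s/r)}\Big\}\,ds .$$

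### 3.1 Motivation

Suppose record $i$ receives weight $\min\{\epsilon_i,s\}$. A larger $s$ increases the total weight $M(s)$, which reduces the error caused by privacy. It also concentrates the weight on fewer records, which increases the sampling error. A single weighting must settle on one compromise.

However, sampling error is smaller when the hypotheses being compared rarely disagree. A learner can therefore make coarse decisions with a small $s$ and refine them with a larger $s$. SWERM passes each decision to the next stage by labeling a pool of inputs. The next stage is penalized for changing those labels.

### 3.2 Method

We first describe a base learner, which handles $r=1$.

**Splitting.** Cap the budgets at $1$. If $M(1)<4d$, use a fixed hypothesis. Otherwise, sort the budgets in nonincreasing order, and let $I$ and $J$ be the odd and even indices. Put $\bar M(s)=\sum_{i\in I}\min\{\epsilon_i,s\}$. Then

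$$\bar M(s)\ge M(s)/2,\qquad \sum_{j\in J}\epsilon_j\ge\bar M(1)-1\ge\bar M(1)/2. \tag{3}$$

**Weights.** Let $\tau_0\in(0,1)$ solve $\tau_0\bar M(\tau_0)=d$, and set $m_k=2^k\bar M(\tau_0)$. Let $K$ be the largest integer with $m_K\le\bar M(1)$. For $1\le k\le K$, let $\tau_k$ be the smallest solution of $\bar M(\tau_k)=m_k$. Set $\tau_{-1}=0$ and $\tau_{K+1}=1$. For $i\in I$ and $0\le k\le K$, define

$$a_{ik}=\min\{\epsilon_i,\tau_k\}-\min\{\epsilon_i,\tau_{k-1}\},\qquad v_k=\tau_km_k,\qquad v_{K+1}=\bar M(1).$$

These quantities satisfy

$$\sum_ka_{ik}\le\epsilon_i,\qquad A_k:=\sum_{i\in I}a_{ik}\ge m_k/2,\qquad \sum_{i\in I}a_{ik}^2\le v_k. \tag{4}$$

We have $v_0=d$ and $v_K\le v_{K+1}$. Concavity of $\bar M$ gives $v_{k+1}\ge4v_k$ for $k<K$. Hence $\sum_{k=0}^Kv_{k+1}\le\frac73\bar M(1)$.

**Pools.** Group $J$ greedily into bundles of total budget in $[10,11)$, and discard the remainder. By (3), there are at least $\lfloor\bar M(1)/22\rfloor$ bundles. From each bundle, choose one record with probability proportional to its budget, and keep only its input. Use these inputs, in a fixed order, to fill disjoint pools $U_0,\dots,U_K$ of sizes

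$$n_k=\lfloor v_{k+1}/60\rfloor .$$

There are enough bundles because $7/180<1/22$.

**Selection.** A pool $U$ divides $\mathcal H$ into *cells*, one for each labeling of $U$. Let $S:\mathcal H\to\mathbb R$ be a score taking finitely many values. Represent each cell by its first minimizer of $S$. Let $G_U^S$ be the distribution on representatives with probabilities $e^{-S(h)/2}/Z^S(U)$, where $Z^S(U)$ is the normalizing sum.

Write $\operatorname{dis}_U(h,h')$ for the number of entries of $U$ on which $h$ and $h'$ differ. Stage $k$ uses the score

$$S_k(h)=\sum_{i\in I}a_{ik}\,\ell(h,z_i)+\operatorname{dis}_{U_{k-1}}(h,h_{k-1}),$$

where $U_{-1}$ is empty. On query $x$, the base learner does the following.

1. For $k=0,\dots,K-1$, it draws $h_k\sim G_{U_k}^{S_k}$.
2. It draws $l$ uniformly from $\{0,\dots,n_K\}$. Let $U^l$ be the first $l$ entries of $U_K$.
3. It appends $x$ to $U^l$, draws $h\sim G^{S_K}_{U^l+x}$, and answers $h(x)$.

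**Confidence.** SWERM sorts the original budgets in nonincreasing order and forms blocks of $r$ consecutive records, discarding an incomplete last block. It chooses one record uniformly from each block. It then runs the base learner on the chosen records, giving block $b$ the budget

$$\epsilon'_b=\min\{1,r\epsilon_{br}/2\}.$$

### 3.3 SWERM's Privacy

**Theorem 3.1 (Privacy leakage).** *For every $\epsilon\in[0,\infty]^N$, SWERM is an $\epsilon$-private predictor.*

The proof is in Appendix A.1. A pool entry is read by at most two consecutive stages, so its privacy cost does not grow with $K$.

### 3.4 SWERM's Model Utility

**Theorem 3.2 (Generalization bound).** *For every distribution $\mathbb D$ and every $\delta\in(0,1)$, SWERM satisfies*

$$\operatorname{exc}(D)\le C\,R_r(\epsilon)$$

*with probability at least $1-\delta$. The same bound holds in expectation.*

The proof is in Appendix A.2. Budgets proportional to a weight vector give a direct comparison with (1).

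**Corollary 3.3.** *Let $w_i\ge0$ sum to one, let $N_{\rm eff}=1/\sum_iw_i^2$, and let $\epsilon_0>0$. With budgets $\epsilon_i=\epsilon_0w_i$, SWERM satisfies, with probability at least $1-\delta$,*

$$\operatorname{exc}(D)\le C\sqrt{\frac{d+\log(1/\delta)}{N_{\rm eff}}}+C\,\frac d{\epsilon_0}\Big(1+\log_+\frac{\epsilon_0}d\Big).$$

*If $N_{\rm eff}\ge d$ and $\epsilon_0\ge\sqrt{dN_{\rm eff}}\,\log(eN_{\rm eff}/d)$, the second term is at most twice the first.*

WERM corresponds to the weights $(1-w)/N_T$ and $w/N_R$. For these weights, the privacy ratio of [12, Theorem 3.1] and the order of (1), without its logarithm, hold for the same predictor.

### 3.5 Theoretical Utility-Privacy Tradeoff

**Theorem 3.4 (Optimality).** *For every $d\ge1$ there is a countable class $\mathcal H_d$ of VC dimension $d$ with the following property under the zero-one loss. For every $N$, every $\epsilon$, every $\delta\in(0,1/8]$, and every $\epsilon$-private predictor, there is a distribution $\mathbb D$ such that*

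$$\Pr\big[\operatorname{exc}(D)>c\,R_r(\epsilon)\big]>\delta .$$

*This holds even if the predictor knows the input distribution and satisfies (2) only for changes of a label.*

The proof is in Appendix A.3. Together, the three theorems identify $R_r(\epsilon)$ as the minimax rate over classes of VC dimension $d$. Two examples illustrate its form.

**Public reference data.** Let the $N_R$ reference records be public. Give each training record the budget $\epsilon_T$, and put $\mu=N_T\epsilon_T$. Then $M(s)=\min\{Ns,\ \mu+N_Rs\}$. If $d\le\mu\le N_R/r\le\mu^2/d$, splitting the integral at $d/\mu$ and $r\mu/N_R$ gives

$$R_r(\epsilon)\asymp\sqrt{\frac{rd}N}+\frac d\mu\log\frac{e\,r\mu^2}{dN_R}. \tag{5}$$

In this range, reference data improves the privacy term through the argument of its logarithm.

**Many privacy levels.** Let $n\ge2$ and $\mu=d2^n$. For $j=0,\dots,n$, suppose that $\mu2^j$ records have budget $2^{-j}$. Then $M(2^{-j})\asymp(n-j+1)\mu$, so

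$$R_1(\epsilon)\asymp\frac d\mu\log n,\qquad\text{whereas}\qquad \sup_{s\le1}\min\Big\{s,\frac d{M(s)}\Big\}\le\frac d\mu .$$

Thus errors at different scales accumulate, and the integral cannot be replaced by its largest contribution.

## 4 Discussion

### 4.1 Selection of Defense Parameters

SWERM computes its weights from the budgets. One may ask whether a well-chosen single weight would do as well. Let $L_D^w$ be the WERM objective. On a finite class, its exponential mechanism draws $h$ with probability proportional to $\exp(-\epsilon_0L^w_D(h)/2)$. The standard calibration, which is also the scaling in [12], is $\epsilon_0(1-w)/N_T\le\epsilon_T$.

**Proposition 4.1.** *Let $\mu$ be a large integer. Take $N_T=\mu^2$ training records with budget $\epsilon_T=1/\mu$, and $N_R=\lfloor\mu^2/\log^2\mu\rfloor$ public records. There is a finite class of VC dimension one on which this mechanism, for every $w$ and every calibrated $\epsilon_0$, has worst-case expected excess risk at least $c\log\mu/\mu$. SWERM with $r=1$ has expected excess risk at most $C\log\log\mu/\mu$.*

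### 4.2 Releasing the Model

When only labels are sensitive, the restriction to one prediction can be removed.

**Proposition 4.2.** *For every class of VC dimension at most $d$, some learner releases a hypothesis in the class, is $\epsilon_i$-differentially private in each label $y_i$, and has expected excess risk at most $CR_1(\epsilon)$. On $\mathcal H_d$, every learner that releases a hypothesis in the class with this privacy guarantee has worst-case expected excess risk at least $cR_1(\epsilon)$.*

Corollary 3.3 and both propositions are proved in Appendix A.4.

## 5 Conclusion and Future Work

We have determined, up to constants, the worst-case utility of private prediction under arbitrary record-level budgets. The rate depends on the clipped total budget at every scale, and SWERM attains it by changing its weights across scales.

The results are statistical. SWERM enumerates labelings and is not efficient in general, and we have not optimized the constants. The lower bound concerns a hardest class of each dimension, so particular classes may be easier. Efficient algorithms, multiclass outputs, and optimal rates for many queries are left for future work.

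## A SWERM Theoretical Analysis

### A.1 Proof of Theorem 3.1

We use two observations.

**Splitting cells.** Appending a point to a pool splits each cell into at most two. One part keeps the old representative, and the other has no larger weight. The total weight of each old cell is therefore multiplied by a factor in $[1,2]$, and so is $Z^S$. Hence the probability of each labeling of the old pool changes by a factor in $[1/2,2]$.

**Sampling a slot.** Fix an answer, and let $F(z)$ be its probability when a given input slot contains $z$. Suppose $F(z)\le\gamma F(z')$ for all $z,z'$. Fill the slot with a random record from a group that is used nowhere else, choosing record $j$ with probability $q_j$. Changing record $j$ increases the probability of the answer by at most $q_j(\gamma-1)\inf F$. That probability is at least $\inf F$, so it is multiplied by at most

$$1+(\gamma-1)q_j. \tag{6}$$

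Now consider the base learner. Stage $k+1$ depends on $h_k$ only through its labeling of $U_k$, and the last labeling determines the answer. We can therefore regard each stage as returning a labeling.

*Records in $I$.* Fix the pools, $l$, and the preceding labeling. Changing record $i$ changes the minimum score of each cell at stage $k$ by at most $a_{ik}$. Each labeling probability changes by a factor of at most $e^{a_{ik}}$. By (4), the product over the stages is at most $e^{\epsilon_i}$.

*Records in $J$.* Fix $l$ and all pool entries except one in $U_k$. Compare the run containing this entry with the run in which it is deleted.

- By cell splitting, the probability of each labeling of the other entries changes by a factor in $[1/2,2]$. If $k=K$, these entries include the query.
- If $k<K$, either label of the extra entry increases $S_{k+1}$ pointwise by an amount in $[0,1]$. The law of the next labeling then changes by a factor in $[e^{-1/2},e^{1/2}]$. All later transitions are unchanged.

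Any two values of the entry therefore give answer probabilities within a factor $(2\sqrt e)^2<11$. Record $j$ is selected with probability at most $\epsilon_j/10$, so (6) is at most $1+\epsilon_j$. This proves that the base learner is private.

Finally, let record $i$ belong to block $b$ of SWERM. Since $\epsilon'_b\le1$, (6) gives the factor

$$1+(e^{\epsilon_b'}-1)/r\le1+2\epsilon'_b/r\le1+\epsilon_{br}\le e^{\epsilon_i}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

Let $g(u)=d(1+\log(1+u/d))$. This function is increasing, $g\ge d$, $g(2u)\le2g(u)$, and $g(u)/u$ is decreasing. We use two standard facts.

- By Sauer's lemma [16, Lemma 6.10], $\mathcal H$ has at most $e^{g(n)}$ labelings on $n$ points.
- For every probability measure and every $t\in(0,1)$, $\mathcal H$ has an $L^2$ net of radius $t$ and size at most $(2/t)^{Cd}$ [17, Theorem 8.3.18].

Define the norm

$$\|Y\|_*=\sup_{q\ge d}\frac dq\big(\mathbb E|Y|^q\big)^{1/q}.$$

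Conditional expectation does not increase it. For $Y\ge0$ and $\lambda>0$,

$$\mathbb Ee^{\lambda Y}\le e^B\quad\Longrightarrow\quad\|Y\|_*\le(B+d)/\lambda. \tag{7}$$

Indeed, $\Pr[\lambda Y>B+u]\le e^{-u}$, so the $L^q$ norm of $\lambda Y$ is at most $B+q$.

Write $\Delta(h,h')=\Pr[h(x)\ne h'(x)]$. The following lemma is proved in Section A.2.1.

**Lemma 1.**

*(a) Let $a_i\in[0,1]$ and $\sum_ia_i^2\le v$, where $v\ge d$. Put $\nu(h)=\sum_ia_i(L(h)-\ell(h,z_i))$. Then*

$$\Big\|\sup_{h,h'}\Big\{\nu(h)-\nu(h')-\frac v{180}\Delta(h,h')\Big\}\Big\|_*\le Cg(v).$$

*(b) If $U$ consists of $n$ independent inputs from $\mathbb D$, then*

$$\Big\|\sup_{h,h'}\Big\{\frac n3\Delta(h,h')-\operatorname{dis}_U(h,h')\Big\}\Big\|_*\le5g(n).$$

We first prove that the base learner satisfies

$$\|\operatorname{exc}(D)_+\|_*\le CR_1(\epsilon). \tag{8}$$

If $M(1)<4d$, then $R_1\ge1/4$ and (8) is immediate. Otherwise, fix the indices chosen from the bundles. By convexity of the norm, it suffices to prove (8) for each such choice. The pool entries are now independent inputs, and they are independent of the records in $I$.

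**Step 1: The cost of each stage.** For the analysis, draw $h_K\sim G_{U^l}^{S_K}$ without appending the query. Fix any $h_{-1}\in\mathcal H$. Let $\nu_k$ be the process in Lemma 1 with weights $a_{ik}$, and set

$$\Xi_k=\sup_{h,h'}\{\nu_k(h)-\nu_k(h')-\operatorname{dis}_{U_{k-1}}(h,h')\}\ge0 .$$

For $k\ge1$ we have $v_k/180\le(n_{k-1}+1)/3$. Adding the two parts of Lemma 1 gives $\|\Xi_k\|_*\le Cg(v_k)$. For $k=0$, the same bound follows from part (a), because $v_0\Delta\le d$.

By the definition of the score,

$$A_k\big(L(h_k)-L(h_{k-1})\big)\le\Xi_k+S_k(h_k)-S_k(h_{k-1}).$$

For any pool $U$, the mean of $S/2$ under $G_U^S$ equals the entropy of $G_U^S$ minus $\log Z^S(U)$. It is therefore at most $g(|U|)+\min S/2$. Averaging over the draws and summing the stages, we obtain

$$\mathbb E[L(h_K)\mid D]-\inf_hL(h)\le\sum_{k=0}^K\frac{\Xi_k+2g(n_k)}{A_k}. \tag{9}$$

We may take the infimum because the right side does not depend on $h_{-1}$.

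**Step 2: The cost of appending the query.** Drop the superscript $S_K$. The representatives for $U^l$ remain representatives for $U^l+x$. The total variation distance between $G_{U^l}$ and $G_{U^l+x}$ is thus

$$\xi_l(x)=1-\frac{Z(U^l)}{Z(U^l+x)}\le\log\frac{Z(U^l+x)}{Z(U^l)} .$$

Put $\Gamma=\sum_{l=0}^{n_K}\mathbb E_x\xi_l(x)$. Appending the query adds at most $\mathbb E[\Gamma\mid D]/(n_K+1)$ to the risk.

Condition on $S_K$, which is independent of $U_K$. Let $u_1,\dots,u_{n_K}$ be the entries of $U_K$, and add an independent input $u_{n_K+1}$. The logarithms telescope, and $Z(\varnothing)$ is the largest weight of any hypothesis. Therefore

$$\sum_{l=0}^{n_K}\xi_l(u_{l+1})\le g(n_K+1).$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E_xe^{-\xi_l(x)}\le e^{-\mathbb E_x\xi_l(x)/2}$. Successive conditioning gives

$$\mathbb E\exp\Big(\Gamma/2-\sum_l\xi_l(u_{l+1})\Big)\le1.$$

Hence $\mathbb Ee^{\Gamma/2}\le e^{g(n_K+1)}$. By (7) and $n_K+1\ge v_{K+1}/60$,

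$$\frac{\|\Gamma\|_*}{n_K+1}\le\frac{4g(n_K+1)}{n_K+1}\le\frac{240\,g(v_{K+1})}{m_K}. \tag{10}$$

**Step 3: Summing over scales.** By (4), (9), and (10), the norm in (8) is at most $C\sum_{k=0}^Kg(v_{k+1})/m_k$. Since $d\le v_{k+1}\le d\,2^{k+1}\tau_{k+1}/\tau_0$,

$$g(v_{k+1})\le d\Big(k+3+\sum_{j=0}^k\log\frac{\tau_{j+1}}{\tau_j}\Big).$$

Now use $m_k=2^kd/\tau_0$, and $\bar M(s)\le2m_j$ on $[\tau_j,\tau_{j+1}]$:

$$\sum_{k=0}^K\frac{g(v_{k+1})}{m_k}\le8\tau_0+2\sum_{j=0}^K\frac d{m_j}\log\frac{\tau_{j+1}}{\tau_j}\le8\tau_0+4\int_{\tau_0}^1\frac{d}{s\bar M(s)}\,ds\le16R_1(\epsilon).$$

The last inequality follows from (3) and the definition of $\tau_0$. This proves (8).

**Step 4: Arbitrary confidence.** Let $M'$ be the clipped total of the block budgets $\epsilon'$. Because the budgets are sorted, for $s\le1$ we have

$$M'(s)\ge\frac r2\sum_b\min\{\epsilon_{br},s/r\}\ge\frac{M(s/r)-s}2 .$$

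If $sM(s/r)\ge2d$, this is at least $M(s/r)/4$. Otherwise, the integrand of $R_r(\epsilon)$ is at least $1/2$. Thus $R_1(\epsilon')\le4R_r(\epsilon)$.

Randomly permute each block, and form $r$ datasets from the first records, the second records, and so on. These datasets are independent, and each is selected with the same law as SWERM's subsample. Let $Y_1,\dots,Y_r$ be the positive parts of the base learner's excess risks on them. Then SWERM satisfies

$$\operatorname{exc}(D)\le\mathbb E\Big[\frac1r\sum_{j=1}^rY_j\ \Big|\ D\Big],\qquad\|Y_j\|_*\le B:=CR_r(\epsilon).$$

This gives the bound in expectation. Set $\lambda=d/(2eB)$. Expanding the exponential and using $q!\ge(q/e)^q$,

$$\mathbb Ee^{\lambda Y_j}\le\sum_{q\le d}\frac{(d/2e)^q}{q!}+\sum_{q>d}2^{-q}\le e^d .$$

Jensen's inequality and independence give $\mathbb Ee^{r\lambda\operatorname{exc}(D)}\le e^{rd}$. Therefore $\Pr[\operatorname{exc}(D)>4eB]\le e^{-rd}\le\delta$. $\blacksquare$

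#### A.2.1 Proof of Lemma 1

For a pair $(h,h')$, write $\phi_i=\ell(h,z_i)-\ell(h',z_i)$ and $\psi_i=\mathbb 1\{h(x_i)\ne h'(x_i)\}$. Then $|\phi_i|\le\psi_i$. Let $\phi_i',\psi_i'$ be the same quantities on an independent copy of the sample.

**(a)** Put $\eta=1/360$ and

$$t_i=a_i(\phi_i'-\phi_i)-\eta a_i^2(\psi_i'-\psi_i).$$

The expression inside the supremum is at most the expectation, over the copy, of

$$\sum_it_i-\eta\sum_ia_i^2(\psi_i+\psi_i').$$

We have $t_i^2\le8a_i^2(\psi_i+\psi_i')$. Swapping $z_i$ with its copy changes the sign of $t_i$ for all pairs at once. By Jensen's inequality, it suffices to bound

$$\Big\|\sup_{t\in T}\Big\{\langle\zeta,t\rangle-\frac\eta8\|t\|_2^2\Big\}\Big\|_*$$

for fixed samples. Here $\zeta$ is a vector of independent uniform signs, and $T$ is the finite set of vectors obtained from all pairs.

Let $\rho$ be the $L^2$ distance on $\mathcal H$ for the measure with mass $a_i^2$ at each of $x_i$ and $x_i'$. Its total mass is at most $2v$. Replacing one member $h$ of a pair by $f$ moves $t$ by at most $\sqrt8\,\rho(h,f)$. The covering bound therefore gives nets $T_j\subseteq T$ of radius $2^{-j}\sqrt d$, for $j\ge0$, with

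$$\log|T_j|\le C(g(v)+jd).$$

Let $t^{(j)}$ be a nearest point to $t$ in $T_j$. Since $T$ is finite, $t^{(j)}=t$ for large $j$.

We use $\mathbb Ee^{\lambda\langle\zeta,u\rangle}\le e^{\lambda^2\|u\|_2^2/2}$. For $Q$ vectors of length at most $b$, optimizing $\lambda$ in (7) gives

$$\big\|\max_u\langle\zeta,u\rangle_+\big\|_*\le Cb\sqrt{\log Q+d}.$$

Apply this to the increments $t^{(j)}-t^{(j-1)}$, which have length at most $3\cdot2^{-j}\sqrt d$:

$$\Big\|\sup_t\langle\zeta,t-t^{(0)}\rangle\Big\|_*\le C\sum_{j\ge1}2^{-j}\sqrt{d\,(g(v)+jd)}\le Cg(v).$$

Finally, $\|t\|_2^2\ge\|t^{(0)}\|_2^2/2-d$, and every $u\in T_0$ satisfies

$$\mathbb E\exp\Big(\frac\eta8\Big[\langle\zeta,u\rangle-\frac\eta{16}\|u\|_2^2\Big]\Big)\le1 .$$

By (7), the positive part of the maximum of the bracket over $T_0$ has norm at most $Cg(v)$. Adding the contributions proves (a).

**(b)** The expression inside the supremum is the expectation, over the copy, of

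$$\frac23\sum_i(\psi_i'-\psi_i)-\frac13\sum_i(\psi_i'+\psi_i).$$

Insert random signs in the first sum. For fixed samples and a fixed pair, the exponential of the resulting expression has mean at most $\exp\big((\frac29-\frac13)\sum_i(\psi_i+\psi_i')\big)\le1$. There are at most $e^{2g(2n)}\le e^{4g(n)}$ pairs of labelings. Jensen's inequality and (7) finish the proof. $\blacksquare$

### A.3 Proof of Theorem 3.4

**The class.** The domain is the disjoint union of $d$ infinite rooted trees, in which every node has $64$ children. A hypothesis chooses a finite path from the root of each tree. It labels the non-root nodes on these paths $1$ and all other nodes $0$.

Two nodes in the same tree cannot be shattered. If they are incomparable, they cannot both have label $1$. If they are comparable non-root nodes, the lower one cannot have label $1$ alone. On the other hand, a set containing one child of each root is shattered. The VC dimension is therefore $d$.

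**The distributions.** Write $M_r(s)=M(s/r)$. We may assume $M_r(1)\ge d$. Otherwise, add ignored public records until $d\le M_r(1)<d+1$. The new value of $R_r$ is at least $1/2$, and the old value is at most $1$.

Let $\tau_0\in(0,1]$ solve $\tau_0M_r(\tau_0)=d$, and put $\kappa=10^{-6}$. For each $j\ge0$ such that $\tau_j:=128^{2j}\tau_0\le1$, define

$$s_j=\frac{128^j\tau_0}2,\qquad b_j=\frac\kappa{M_r(\tau_j)},\qquad p_j=\frac{b_j}{s_j}.$$

Note that $s_j/\tau_j=128^{-j}/2$, so $s_j\le1/2$. Level $j$ consists of the $64^{j+1}d$ nodes at depth $j+1$. We write $b_x=b_j$ for a node $x$ in this level. With $T=d\sum_jb_j$,

$$R_r(\epsilon)\le\tau_0+\log(128^2)\sum_j\frac d{M_r(\tau_j)}\le\frac{11T}\kappa. \tag{11}$$

Give each node of level $j$ the input probability $p_j$. Since $p_j\le2\kappa/(128^jd)$, the total is at most $256\kappa$. Put the remaining probability on a root, with a uniformly random label.

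Independently give each node in these levels a sign $\sigma_x$, equal to $+1$ with probability $1/16$ and to $-1$ otherwise. Under $\mathbb D_\sigma$, a node $x$ of level $j$ has label $1$ with probability $(1+\sigma_xs_j)/2$. The input distribution does not depend on $\sigma$. Let $P_\sigma=\mathbb D_\sigma^N$.

Call record $i$ *weak at level $j$* if $\epsilon_i>\tau_j/r$. There are at most $rM_r(\tau_j)/\tau_j$ such records. Define a second product law $Q_\sigma$ by one change to $P_\sigma$: when a record falls in a level $j$ at which it is weak, its label is drawn with $s_j/\sqrt r$ in place of $s_j$. For $r=1$, the two laws coincide. We work under $Q_\sigma$ until Step 4.

**Step 1: One node.** Fix a node $x$ in level $j$, and drop the subscript $j$. Let $\mathbb E_\pm$ denote expectation over the other signs and the data, given $\sigma_x=\pm1$. Suppose $\varphi(D)\in[0,1]$ changes by a factor of at most $e^{2\epsilon_i}$ when label $i$ changes. We claim that

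$$\mathbb E_+\varphi\le3\,\mathbb E_-\varphi+630\kappa s/\tau. \tag{12}$$

Fix the other signs. Let $\mathbb E_\circ$ refer to the intermediate law in which weak records use $\sigma_x=+1$ and all other records use $\sigma_x=-1$.

Condition on the inputs. A record that is not weak has $\epsilon_i\le1$. If its input is $x$, switching its label law from sign $-1$ to sign $+1$ multiplies the expectation of $\varphi$ by at most

$$1+s(e^{2\epsilon_i}-1)\le e^{7s\epsilon_i}.$$

The product of these factors is $e^{7V}$, where $V=s\sum_{i\text{ not weak}}\epsilon_i\mathbb 1\{x_i=x\}$. We have $\mathbb EV\le\kappa$ and $\operatorname{Var}V\le\kappa s\tau\le\kappa s/\tau$. Chebyshev's inequality gives $\Pr[V>1/20]\le625\kappa s/\tau$. Since $e^{7/20}<3/2$,

$$\mathbb E_+\varphi\le\tfrac32\mathbb E_\circ\varphi+625\kappa s/\tau .$$

For one weak record, the $\chi^2$ divergence between its two laws is

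$$\frac{4ps^2/r}{1-s^2/r}\le\frac{6ps^2}r.$$

Thus the likelihood ratio $\Lambda$ of the intermediate law to the negative law satisfies

$$\mathbb E_-(\Lambda-1)^2\le e^{6\kappa s/\tau}-1\le12\kappa s/\tau.$$

The inequality $\Lambda\le2+(\Lambda-1)^2/4$ gives $\mathbb E_\circ\varphi\le2\mathbb E_-\varphi+3\kappa s/\tau$. Combining the two comparisons proves (12).

**Step 2: The predictor's gain.** Let $f_x(D)=\Pr[\mathcal A(D,x)=1]$. Summing over the nodes in the levels, define

$$F_\pm=\sum_{x:\,\sigma_x=\pm1}b_xf_x,\qquad F=F_++F_- .$$

Under $\mathbb D_\sigma$, the predictor's risk equals the risk of the zero function minus $(F_+-F_-)$.

Put $t=T/4$. The quantity $F$ depends only on $D$, and it changes by a factor of at most $e^{\epsilon_i}$ when label $i$ changes. So (12) applies to $\varphi_x=tf_x/(F+t)$. Let $W_\pm=tF_\pm/(F+t)$, and note that $W_-\le t$. Multiplying (12) by $b_x/16$ and summing over the nodes gives

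$$\mathbb EW_+\le\frac15\mathbb EW_-+\frac{630\kappa}{16}\sum_j64^{j+1}d\,b_j\frac{128^{-j}}2\le\frac t5+1260\kappa T\le\frac t4 .$$

If $F_+-F_-\ge t$, then $F_+\ge(F+t)/2$, so $W_+\ge t/2$. By Markov's inequality, the predictor gains less than $T/4$ over the zero function with probability at least $1/2$.

**Step 3: The best hypothesis's gain.** Descend each tree through all the levels, choosing a child with sign $+1$ whenever there is one. Each step fails to find such a child with probability $(15/16)^{64}<1/50$. By Markov's inequality, the sum of $b_j$ over the failed steps exceeds $T/4$ with probability at most $0.08$. Outside this event, the chosen paths gain at least $T/2$ over the zero function.

Let $\mathcal E_\sigma$ be the event that the excess risk under $\mathbb D_\sigma$ is greater than $T/4$. Steps 2 and 3 show that $Q_\sigma(\mathcal E_\sigma)\ge2/5$ for some $\sigma$. By (11), this proves the theorem when $r=1$.

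**Step 4: Changing the measure.** If $r\ge2$, then $rd\le2\log(1/\delta)$. The divergence from a modified label law at level $j$ to the original one is at most $s_j^2/(1-s_j^2)\le2s_j^2$. Hence

$$\mathrm{KL}(Q_\sigma\|P_\sigma)\le\sum_j64^{j+1}d\,p_j\,\frac{rM_r(\tau_j)}{\tau_j}\,2s_j^2\le128\kappa rd\le256\kappa\log\frac1\delta .$$

Data processing gives

$$Q_\sigma(\mathcal E_\sigma)\log\frac1{P_\sigma(\mathcal E_\sigma)}\le\mathrm{KL}(Q_\sigma\|P_\sigma)+\log2.$$

For $\delta\le1/8$, it follows that

$$\log\frac1{P_\sigma(\mathcal E_\sigma)}\le640\kappa\log\frac1\delta+\frac52\log2<\log\frac1\delta .$$

Thus $P_\sigma(\mathcal E_\sigma)>\delta$, and (11) completes the proof. $\blacksquare$

### A.4 Proofs of the Remaining Statements

**Proof of Corollary 3.3.** Use $\min\{u,t\}\ge ut/(u+t)$ and then Jensen's inequality:

$$M(t)\ge\sum_iw_i\frac{\epsilon_0t}{\epsilon_0w_i+t}\ge\frac{\epsilon_0t}{\epsilon_0/N_{\rm eff}+t}.$$

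It follows that

$$R_r(\epsilon)\le\int_0^1\Big(\min\Big\{1,\frac{rd}{s^2N_{\rm eff}}\Big\}+\min\Big\{1,\frac d{s\epsilon_0}\Big\}\Big)ds\le2\sqrt{\frac{rd}{N_{\rm eff}}}+\frac d{\epsilon_0}\Big(1+\log_+\frac{\epsilon_0}d\Big).$$

Now apply Theorem 3.2 and $rd\le d+\log(1/\delta)$.

For the last claim, set $u=N_{\rm eff}/d\ge1$. The second term decreases with $\epsilon_0$. At $\epsilon_0=d\sqrt u\log(eu)$, it is at most $2/\sqrt u$. $\blacksquare$

**Proof of Proposition 4.1.** The upper bound follows from (5) and Theorem 3.2. For the lower bound, use the zero-one loss on the domain $\{0,\dots,\mu\}$. The class consists of the zero function and the indicators $h_1,\dots,h_\mu$ of the nonzero points.

In each case below, $h_1$ is optimal, and the other $\mu$ hypotheses have the same excess risk $b$ and the same weighted loss. Let $V$ be this weighted loss minus that of $h_1$. The mechanism selects $h_1$ with probability at most $e^{\epsilon_0V/2}/\mu$.

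*Case $w\le1/2$.* Calibration gives $\epsilon_0\le2\mu$. Put probability $b=\log\mu/(2\mu)$ on the record $(1,1)$ and the rest on $(0,0)$. Then $V\ge0$ and $\mathbb EV=b$, so $V\le3b/2$ with probability at least $1/3$. On this event, $h_1$ is selected with probability at most $\mu^{-1/4}$.

*Case $w>1/2$.* Let $x=1$ always, and let $\Pr[y=1]=(1+b)/2$, where $b=N_R^{-1/2}\ge\log\mu/\mu$. By the Berry–Esseen theorem, the average of $2y-1$ over the reference data is at most $-3b$ with probability at least $c$. Independently, by Chebyshev's inequality, its average over the training data is at most $3b$ with probability at least $3/4$. When both events hold, $V\le0$, and $h_1$ is selected with probability at most $1/\mu$.

In both cases, the expected excess risk is at least $c\log\mu/\mu$. $\blacksquare$

**Proof of Proposition 4.2.** Run the base learner, but perform its last stage on the whole pool $U_K$ and without a query. Release the first hypothesis $\hat h$ in the selected cell.

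The labels in $J$ are never read. Given the pools, $\hat h$ is a function of the last labeling, which is $\epsilon_i$-private in each record $i\in I$ by Appendix A.1. The release is therefore private in the labels.

Inequality (9) still holds. Since $\hat h$ and $h_K$ agree on $U_K$, Lemma 1(b) gives

$$\mathbb E\,\Delta(\hat h,h_K)\le\frac{15g(n_K)+1}{n_K+1}\le\frac{Cg(v_{K+1})}{m_K}.$$

We have $L(\hat h)\le L(h_K)+\Delta(\hat h,h_K)$, so Step 3 of Appendix A.2 proves the upper bound.

Conversely, evaluating a released hypothesis at the query gives a predictor that is private in the labels and has $\operatorname{exc}(D)\ge0$. Theorem 3.4 with $\delta=1/8$, together with $R_r\ge R_1$, proves the lower bound. $\blacksquare$
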